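# A Converse to the Greedy Depth Bound for Voting Properties of Decision Rule Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

An uncertainty measure with a small initial value keeps the minimum depth of DDTs (Deterministic Decision Trees) close to that of NDTs (Nondeterministic Decision Trees). We ask whether the converse holds. We consider tasks whose solution is a fixed function, called a voting scheme, of the multiset of decisions of the applicable rules, in the worst case over all DRSs (Decision Rule Systems) of a given size. For measures that satisfy the covering inequality used in the greedy analysis, the converse is true: the ratio of the two depths is polylogarithmic if and only if measures of quasi-polynomial value exist. For exactly the same schemes, a DDT within a polylogarithmic factor of the nondeterministic depth can be simulated in quasi-polynomial time, given an oracle for the scheme. For supermodular measures, the converse is false: one scheme has a polylogarithmic ratio but requires value $\exp(\Omega(L^{1/10}))$ on some DRSs of size $L$.

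**Keywords:** Decision Rule System, Decision Tree, Uncertainty Measure, Goal Value

## 1. Introduction

The transformation of DRSs into decision trees is studied systematically in [1] [2]. In [1], Durdymyradov and Moshkov consider the task of finding a solution $\varphi(x)$, determined by a known DRS $S$, through queries to the features of an unknown tuple $x$. Let $h^d$ and $h^a$ be the minimum depths of a DDT and an NDT for this task. Their greedy algorithm $\mathcal U$ is guided by an uncertainty measure $\gamma$ and makes at most $h^a\ln\gamma(\varnothing)+1$ queries. They construct a small measure for one family of tasks and remark that suitable measures are not easy to find.

We ask whether this method is complete. Suppose that, for some property of the applicable rules, $h^d$ is close to $h^a$ for every DRS. Must there be a small measure that explains this?

We study properties given by a *voting scheme* $\psi$, an arbitrary function of the multiset of decisions of the applicable rules. Four of the five solution maps listed in [1] have this form. So does the fifth, the set of applicable rules, once the rules are given distinct decisions.

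The answer depends on the axioms for $\gamma$. The condition printed in [1] is too weak for the greedy bound (see Section 3). The proof there uses *supermodularity*, and uses it only to derive an inequality that we call *covering*. We settle the question for both conditions.

Let $\rho_\psi(L)$ be the largest ratio $h^d/h^a$ over DRSs of total rule length at most $L$. Let $\mu_\psi(L)$ be the largest value of $\ln\gamma(\varnothing)$ needed by a covering measure for these DRSs. We prove that, for every $\psi$, $L\ge2$ and $0<\varepsilon\le1$,

$$\rho_\psi(L)-1\le\mu_\psi(L)=O\big(\varepsilon^{-1}\rho_\psi(L^{10/\varepsilon})^{1+\varepsilon}\ln^3L\big).$$

We characterize the schemes for which these quantities are polylogarithmic. For such schemes, we give a quasi-polynomial simulation algorithm that uses an oracle for $\psi$.

For supermodular measures we obtain two results. Counting the applicable rules, with a fixed number of feature values, admits such a measure of value $\exp(O(\ln^2L))$, and this order is optimal. In contrast, a specially constructed many-valued scheme with polylogarithmic $\rho_\psi$ requires value $\exp(\Omega(L^{1/10}))$.

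Greedy covering with submodular utilities goes back to Wolsey [3], and its interactive worst-case form to Guillory and Bilmes [4]. The work closest to ours concerns the *goal value* of Deshpande, Hellerstein and Kletenik [5], which is the least initial value of a supermodular measure for a Boolean function. It is at most the product of the DNF and CNF sizes [5], with equality for read-once functions [6]. Exponential lower bounds are known for particular functions [5] [6]; see also [7]. We know of no earlier converse to the greedy bound.

We borrow several ideas. The covering inequality is the condition of submodularity ratio one [8], imposed only on sets of equations that finish the task. Our random restrictions follow the switching lemma [9] and the treatment of sparse polynomials in [10]. Querying a certificate of a majority tuple is an idea from [11] [12]. The lower bound uses the Forrelation distribution [13] and its second-order analysis [14] [15].

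Section 2 contains definitions, and Section 3 contains examples. The converse is proved in Section 4, and the characterization and the algorithm are given in Section 5. Section 6 deals with supermodular measures, and Section 7 concludes.

## 2. Definitions

### 2.1. Voting Schemes and Tasks

A rule has the form $(f_{i_1}=b_1)\wedge\dots\wedge(f_{i_l}=b_l)\to c$, with $l\ge1$ different features and a decision $c\in\mathbb N_0$. Features take values in $E_k=\{0,\dots,k-1\}$, $k\ge2$. A DRS $S$ is a finite nonempty set of rules. We write $n$ for the number of its features and $L(S)$ for the total length of its rules. Throughout, $L\ge\max\{2,L(S)\}$, so $n,|S|\le L$.

**Definition 1.** A *voting scheme* is a map $\psi$ defined on finite multisets of decisions. Given $S$ and $k$, the task is to find $\varphi(x)$ for $x\in E_k^n$, where $\varphi(x)$ is the value of $\psi$ on the multiset of decisions of the rules applicable for $x$.

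We consider only tasks with nonconstant $\varphi$.

### 2.2. Uncertainty Measures

A *system* is a consistent set $\alpha$ of equations $f_i=b$. The features absent from $\alpha$ are *free*, and $u(\alpha)$ is their number. We write $E(\alpha)$ for the set of tuples satisfying $\alpha$, and $\alpha+e$ for $\alpha\cup\{e\}$.

A system is *closed* if $\varphi$ is constant on $E(\alpha)$, and *open* otherwise. A *completion* of an open $\alpha$ is a system $\beta$ on free features such that $\alpha\cup\beta$ is closed. Every tuple in $E(\alpha)$ satisfies a completion with at most $h^a$ equations [1, Lemmas 2 and 3].

**Definition 2.** A *measure* is a function $\gamma$ from systems to $\mathbb N_0$ that is nonincreasing under inclusion and vanishes exactly on closed systems. It is *covering* if, for every open $\alpha$ and every completion $\beta$,

$$\sum_{e\in\beta}\big(\gamma(\alpha)-\gamma(\alpha+e)\big)\ge\gamma(\alpha).\tag{1}$$

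It is *supermodular* if, for every $\alpha$ and all equations $e,e'$ on different free features,

$$\gamma(\alpha)+\gamma(\alpha+e+e')\ge\gamma(\alpha+e)+\gamma(\alpha+e').\tag{2}$$

By telescoping, (2) implies (1). The quantities $\rho_\psi(L)$ and $\mu_\psi(L)$ are the maxima of $h^d/h^a$ and of $\min_\gamma\ln\gamma(\varnothing)$ over all $k$ and all $S$ with $L(S)\le L$. Here $\gamma$ ranges over covering measures. If there are no such tasks, we put $\rho_\psi(L)=1$ and $\mu_\psi(L)=0$.

### 2.3. Ladders

The *$j$th level* of $\{0,1\}^d$ consists of the tuples whose first 1 is in position $j$.

**Definition 3.** A function $g$ on $\{0,1\}^d$ is a *ladder of length $d$* if on each level it takes a constant value different from $g(0)$.

Setting some variables of a ladder to 0 gives a ladder in the remaining variables.

A *voting tree* is a decision tree over Boolean variables in which each leaf either abstains or casts one vote for a decision. A forest of voting trees computes the value of $\psi$ on the multiset of votes cast.

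**Definition 4.** For $\delta\ge1$, let $\lambda_\psi(\delta)$ be the greatest length of a ladder computed by at most $2^\delta$ voting trees of depth at most $\delta$, or 0 if there is none. The scheme $\psi$ is *tame* if $\lambda_\psi$ is bounded by a polynomial.

## 3. Preliminary Discussion

At an open system $\alpha$, the algorithm $\mathcal U$ queries a free feature for which the largest possible new value of $\gamma$ is least. The argument of [1] gives the following statement.

**Proposition 1.** *With a covering measure $\gamma$, the algorithm $\mathcal U$ makes at most $h^a\ln\gamma(\varnothing)+1$ queries.*

*Proof.* For each free feature, choose an equation $e$ maximizing $\gamma(\alpha+e)$. At most $h^a$ of these equations form a completion. By (1), one of them has $\gamma(\alpha+e)\le(1-1/h^a)\gamma(\alpha)$. So each query multiplies $\gamma$ by at most $1-1/h^a$, and $\gamma\ge1$ before the last query. □

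Let $S_{d,w}$ consist of $d$ rules on disjoint blocks of $w$ binary features, each rule requiring its whole block to equal 1. For the task of deciding whether some rule is applicable, $h^a=\max\{d,w\}$ and $h^d=dw$. Every covering measure for this task satisfies

$$\gamma(\varnothing)\ge w^d\tag{3}$$

(compare [6]). To see this, process the blocks in turn. If the current block has $j\ge2$ free features and the others equal 1, then (1) lets us set one more to 1 while multiplying $\gamma$ by at most $1-1/j$. This gives a factor $1/w$ per block. Before moving to the next block, set the remaining feature to 0. The final system is open, which proves (3).

For $w=2$ we have $h^d\le2h^a$, although every covering measure is exponential. Thus a converse cannot hold for each DRS separately.

The example also explains Definition 2. Apart from the vanishing condition, Definition 13 of [1] requires only $\gamma(\varnothing)-\gamma(\{e\})\ge\gamma(\alpha)-\gamma(\alpha+e)$. This holds if $\gamma(\varnothing)=2$ and $\gamma=1$ on all other open systems, so it cannot imply Proposition 1 for $S_{d,d}$. The measure actually constructed in [1] is supermodular, and the results for it are unaffected. Any covering measure also meets the printed condition once $\gamma(\varnothing)$ is doubled.

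We turn to examples of schemes. The rules $(v_j=1)\to1$ show that existence of an applicable rule, the set of decisions and the most frequent decision are not tame. Tameness can often be checked with the next lemma.

**Lemma 2.** *If a real polynomial $p$ of degree at most $D$ is constant on each level, then it equals $p(0)$ on every level $j>D$.*

*Proof.* Take $p$ multilinear, let $c$ be its value on level $j$, and set the variables after $v_j$ to 0. The difference between the restrictions $v_j=1$ and $v_j=0$ has degree less than $D$ and equals $(c-p(0))\prod_{i<j}(1-v_i)$. □

In a forest of depth $\delta$, the number of votes for each decision has degree at most $\delta$. Hence $\lambda_\psi(\delta)\le\delta$ when $\psi$ returns the multiset itself or its size.

## 4. Comparative Analysis of Depth and Covering Measures

In this section, we show that a long ladder yields a large depth ratio, and that the absence of long ladders yields a small measure.

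**Lemma 3.** *If $m$ voting trees of depth at most $\delta$ compute a ladder of length $d\ge2$, then $\rho_\psi\big(2m(d+1)^{2\delta}\big)>d/2$.*

*Proof.* Replace each variable by the conjunction of its own block of $d$ binary features. Replace each query by a scan of the block up to its first 0. Each tree now has at most $(d+1)^\delta$ leaves and depth at most $d\delta$.

For each voting leaf, take a new dummy feature and form two rules, each consisting of the path to the leaf and one value of the dummy feature. These rules are nonempty and distinct, and they cast the same votes as the forest. Since $d\delta+1\le(d+1)^\delta$, their total length is at most $2m(d+1)^{2\delta}$.

The solution is determined by the first all-one block, if any, and one zero from each block before it. So $h^a<2d$. Now let an adversary answer 1, except at the last query in each block. Until all $d^2$ block features are known, both the zero tuple and some level remain possible. So $h^d\ge d^2$. □

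**Lemma 4.** *Let $d,\delta\ge1$ be integers. Suppose that no forest of at most $L$ voting trees of depth at most $\delta$ computes a ladder of length $d$. Then every task with $L(S)\le L$ has a covering measure with*

$$\ln\gamma(\varnothing)=O(d\,\delta\,L^{1/\delta}\ln^2L).$$

*Proof.* (a) *The measure.* A *move* from an open system $\alpha$ is a pair $(\alpha',\beta)$, where $\alpha'\supseteq\alpha$ is open and $\beta$ is an inclusion-minimal completion of $\alpha'$ with $|\beta|\ge2$. All systems $\alpha'+e$ with $e\in\beta$ are then open. Define recursively

$$\ell(\alpha)=\max_{(\alpha',\beta)}\frac1{|\beta|}\Big(1+\sum_{e\in\beta}\ell(\alpha'+e)\Big),$$

with $\ell(\alpha)=0$ if there is no move. The function $\ell$ is nonincreasing. On open systems put $\tilde\gamma(\alpha)=2n^2u(\alpha)(2n)^{\ell(\alpha)}$ and $\gamma=\lceil\tilde\gamma\rceil$. On closed systems put $\gamma=0$.

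It suffices to check (1) for minimal completions of size $s\ge2$. The numbers $\Delta_e=\ell(\alpha)-\ell(\alpha+e)$ are nonnegative and have sum at least 1. Since $p+q\le1+pq$ for $p,q\in[0,1]$, we get $\sum_e(2n)^{-\Delta_e}\le s-1+1/(2n)$. Therefore

$$\sum_{e\in\beta}\tilde\gamma(\alpha+e)\le\Big(1-\frac1n\Big)\Big(s-1+\frac1{2n}\Big)\tilde\gamma(\alpha)\le(s-1)\tilde\gamma(\alpha)-n.$$

Rounding adds at most $s\le n$ to the left side, so (1) holds. It remains to bound $\ell(\varnothing)$.

(b) *A random play.* Start with $\alpha_0=\varnothing$. At step $j$, take a maximizing move $(\alpha_j',\beta_j)$ from $\alpha_{j-1}$, draw $e_j\in\beta_j$ uniformly, and put $\alpha_j=\alpha_j'+e_j$. The step has *weight* $w_j=1/|\beta_j|$. The play ends after $N\le n$ steps at an open system with no move. Its total weight $W$ is at most $n/2$, and $\mathbb EW=\ell(\varnothing)$.

Suppose that, before each draw, some equations of $\beta_j$ are declared *harmful*. Call the step a *threat* if it has a harmful equation. At a threat, a harmful equation is drawn with probability at least $w_j$. Since $(1-w)\exp(w)\le1$, the quantity

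$$\mathbf 1[\text{no harmful draw so far}]\cdot\exp(\text{weight of the threats so far})$$

is a nonnegative supermartingale. Hence the threats preceding the first harmful draw (all threats, if there is no such draw) have weight above $t$ with probability at most $\exp(-t)$.

We apply this to the following notions of harm.

- For a feature $f_i$: an equation is harmful if it involves $f_i$.
- For a rule $r$ and a set $V\subseteq\{1,\dots,n\}$: an equation of $\beta_j$ is harmful if it contradicts $r$ and its feature occurs in no $\beta_{j'}$ with $j'\in V$ and $j'<j$.

With the restriction $|V|\le\delta$, there are at most $(2L)^{\delta+1}$ such notions. Put $t=(\delta+2)\ln(2L)$, and call the play *good* if the bound $t$ holds for all of them. A play is good with probability at least $1-1/(2L)$. Fix a good play. We will bound its weight $W$.

(c) *A ladder.* Let $c_j$ be the value of $\varphi$ on $E(\alpha_j'\cup\beta_j)$. The set $E(\alpha_N)$ contains two tuples with different solutions. For one of them, say $x$, the steps with $c_j\ne\varphi(x)$ have weight at least $W/2$. Call these steps *useful*.

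For $V\subseteq\{1,\dots,N\}$, define a tuple $x^V$. Each feature takes its value from the first $\beta_j$, $j\in V$, in which it occurs, and from $x$ if there is none. If $j=\min V$, then $x^V$ satisfies $\beta_j$. It also satisfies $\alpha_j'$, whose features occur in no $\beta_{j'}$ with $j'\ge j$. Thus $\varphi(x^V)=c_j$. On subsets of any set of useful steps, the function $V\mapsto\varphi(x^V)$ is therefore a ladder.

(d) *Dependence of a rule on the steps.* For each rule $r$ and set $V$, we define a set $D_r(V)$ of steps with two properties:

- Adding to $V$ any steps outside $D_r(V)$ does not change whether $r$ is applicable for $x^V$.
- If $|V|\le\delta$, then $D_r(V)$ has weight at most $2t$.

If $x^V$ violates $r$, choose a violated feature $f_i$ and let $D_r(V)$ consist of the steps whose $\beta_j$ involves $f_i$. The first property is clear. Once an equation on $f_i$ is drawn, $f_i$ never occurs again, so the weight is at most $t+1/2$.

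If $x^V$ satisfies $r$, let $D_r(V)$ be the set of threats for $(r,V)$. An added step that changes a feature of $r$ does so through a harmful equation, which gives the first property. A harmful equation, if drawn, would hold in $x^V$, because it holds in $x$ and its feature occurs in no earlier step of $V$ and in no later step. So none was drawn, and for $|V|\le\delta$ the weight is at most $t$.

(e) *Shallow trees.* Put $q=1/(4t(4L)^{1/\delta})$. Keep each useful step $j$ independently with probability $qw_j$, and give it a Boolean variable $v_j$.

The voting tree for $r$ maintains the set $V$ of steps whose variables have been queried and found equal to 1. It queries the first kept, unqueried step in $D_r(V)$. If there is none, it casts the vote of $r$ exactly when $r$ is applicable for $x^V$. By (c) and (d), this forest computes a ladder on the kept steps.

A path with $\delta$ queries consists of $\delta$ different kept steps. Each is chosen from a set of weight at most $2t$, determined by the preceding steps and answers, and each has two answers. The expected number of such paths in the forest is thus at most $L(4tq)^\delta=1/4$. With probability at least $3/4$, all trees have depth less than $\delta$.

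If $W\ge16d/q$, the expected number of kept steps is at least $8d$. By Chebyshev's inequality, at least $d$ steps are kept with probability at least $1/2$. Both events can occur together, contrary to the hypothesis.

So good plays have $W<16d/q$, and $\ell(\varnothing)\le16d/q+1=O(d\delta L^{1/\delta}\ln L)$. The definition of $\gamma$ completes the proof. □

**Theorem 5.** *There is an absolute constant $C$ such that, for every voting scheme $\psi$, every $L\ge2$ and every $0<\varepsilon\le1$,*

$$\rho_\psi(L)-1\le\mu_\psi(L)\le C\varepsilon^{-1}\rho_\psi(L^{10/\varepsilon})^{1+\varepsilon}\ln^3L.$$

*Proof.* The lower bound follows from Proposition 1. Put $d=\lceil2\rho_\psi(L^{10/\varepsilon})\rceil\ge2$. If $d>L$, use the covering measure equal to $2^{u(\alpha)}$ on open systems.

Otherwise put $\delta=\lceil\ln L/(\varepsilon\ln d)\rceil\le2\ln L/(\varepsilon\ln d)$. Then $2L(d+1)^{2\delta}\le2Ld^{4\delta}\le L^{10/\varepsilon}$. By Lemma 3 and the choice of $d$, the hypothesis of Lemma 4 holds. Since $L^{1/\delta}\le d^\varepsilon$, that lemma gives the upper bound. □

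## 5. Modeling the Operation of a DDT for Tame Schemes

We do not know how to evaluate the measure of Lemma 4 quickly. This section gives an algorithm that avoids it. Put $a=\lceil\log_2(4L)\rceil$, and let $\lambda\ge\max\{1,\lambda_\psi(2a)\}$ be a known integer. A call to $\psi$, or an operation on a feature index, value or decision, counts as one step.

**Lemma 6.** *Suppose that a ladder is computed by at most $L$ voting conjunctions, each with at most $a$ negated variables. Then its length is at most $2\lambda$.*

*Proof.* Set each variable to 0 independently with probability $1/2$. With probability at least $3/4$, all conjunctions with more than $a$ unnegated variables vanish. With probability at least $1/2$, at least half of the variables remain. When both events occur, the remaining ladder is computed by at most $L$ trees of depth at most $2a$. □

**Lemma 7.** *Given $\alpha$ and $z\in E(\alpha)$, in $L^{O(\lambda\ln L)}$ steps one can either establish that $\alpha$ is closed or find a completion, satisfied by $z$, with at most $B=O(h^a\lambda\ln^2L)$ equations.*

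*Proof.* Call a set $X$ of features *sensitive* if some $y$ with $\varphi(y)\ne\varphi(z)$ differs from $z$ exactly on $X$. Let $X$ be a minimal sensitive set, with such a tuple $y$. For $f_i\in X$, let $v_i=1$ mean that $y_i$ is changed back to $z_i$. By minimality, $\varphi$ becomes a ladder in these variables.

Only rules whose every equation holds in $y$ or in $z$ can be applicable here. Such a rule $r$ becomes a conjunction. Its negated variables form the set $P_r\subseteq X$ of features at which $z$ violates $r$.

Put $D=2\lambda+1$. We claim that a fraction at least $1/D$ of any nonempty $Y\subseteq X$ is covered by a singleton or by one of these sets $P_r$. Otherwise $|Y|>D$, and a random $D$-element subset of $Y$ has at least $a$ elements in a given $P_r$ with probability at most $\binom DaD^{-a}\le1/a!\le1/(2L)$. Some such subset then gives a ladder contradicting Lemma 6.

Hence $X$ is a union of at most $s=\lfloor D\ln L\rfloor+1$ singletons and sets $P_r$. So $y$ arises from $z$ by at most $s$ changes, each of which alters one feature or gives the features of some $P_r$ the values required by $r$. The values of a feature that do not occur in $S$ are interchangeable, so $3L$ possible changes suffice. By testing at most $M=(3L+1)^s$ tuples, we obtain a list of sensitive sets containing all minimal ones.

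A system satisfied by $z$ is closed exactly when its features meet every listed set. At most $h^a$ features meet all listed sets missed by $\alpha$. The greedy hitting set algorithm therefore finds at most $h^a(1+\ln M)$ such features. □

Put $R=4\lambda+1$.

**Algorithm $\mathcal A$**

*Step 1.* Set $\alpha:=\varnothing$ and give every rule weight 1.

*Step 2.* Form $z\in E(\alpha)$ by giving each free feature a value that contradicts rules of least total weight. Apply Lemma 7. If $\alpha$ is closed, return $\varphi(z)$. Otherwise let $\beta$ be the completion found, and let $W$ be the total weight of the rules.

*Step 3.* If the rules contradicting $\beta$ weigh more than $W/R$, perform (a). Otherwise perform (b).

(a) Choose the equation of $\beta$ contradicting the most weight and query its feature. Give weight 0 to the rules contradicting the answer.

(b) Query all features of $\beta$. Double the weights of the rules contradicting $\beta$.

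Add the answers to $\alpha$ and return to Step 2.

**Lemma 8.** *Algorithm $\mathcal A$ finds the solution with $O(h^a\lambda^2\ln^3L)$ queries and $L^{O(\lambda\ln L)}$ steps.*

*Proof.* Phase (b) multiplies $W$ by at most $1+1/R$. So $W<3L$ as long as it has been performed at most $R$ times.

Suppose that $\alpha$ is open after $R$ such phases, with completions $\beta_1,\dots,\beta_R$. These involve disjoint sets of features. Choose $x\in E(\alpha)$ such that at least $R/2$ of the completions determine a solution different from $\varphi(x)$. For these indices, let $v_j=1$ mean that $x$ is overwritten by $\beta_j$. As in part (c) of Lemma 4, we obtain a ladder.

A rule of weight 0 contradicts $x$ outside all the $\beta_j$ and is never applicable. Any other rule is either never applicable or becomes a conjunction in which $v_j$ is negated only if the rule contradicts $\beta_j$. Its weight is below $3L$, so this happens for at most $a$ indices. Lemma 6 gives $R/2\le2\lambda$, a contradiction.

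Thus phase (b) makes at most $RB$ queries in total. By the choice of $z$, each phase (a) multiplies $W$ by at most $1-1/(RB)$. While $\alpha$ is open, some rule is consistent with it, so $W\ge1$. Hence phase (a) occurs at most $RB\ln(3L)+1$ times. □

**Theorem 9.** *For every voting scheme $\psi$, the following are equivalent.*

1. *$\rho_\psi(L)$ is bounded by a polynomial in $\ln L$.*
2. *$\mu_\psi(L)$ is bounded by a polynomial in $\ln L$.*
3. *The scheme $\psi$ is tame.*
4. *A deterministic algorithm with an oracle for $\psi$ models, for all $S$ and $k$, a DDT of depth at most $h^a\operatorname{poly}(\ln L)$ in $\exp(\operatorname{poly}(\ln L))$ steps.*

*Proof.* Condition 3 implies condition 2 by Lemma 4 with $\delta=\lceil\log_2L\rceil$ and $d=\lambda_\psi(\delta)+1$. It implies condition 4 by Lemma 8. Condition 2 implies condition 1 by Proposition 1, and condition 4 implies it directly.

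Finally, assume condition 1 and let $d=\lambda_\psi(\delta)\ge2$. Lemma 3 gives $d=O((\delta\ln d)^c)$ for a constant $c$. Hence $d=O(\delta^{2c})$. □

Let $\deg_q(d)$ be the least degree of an integer polynomial that is divisible by $q$ at the zero tuple and nowhere else on $\{0,1\}^d$.

**Corollary 1.** *Fix $q\ge2$. The scheme that tests whether $q$ divides the number of applicable rules satisfies the conditions of Theorem 9 if and only if $\deg_q(d)=d^{\Omega(1)}$.*

*Proof.* Suppose that a forest of depth $\delta$ computes a ladder of length $d$, and let $P$ be its number of votes. Then $P-P(0)$ shows that $\deg_q(d)\le\delta$. Conversely, a polynomial of degree $D$ as in the definition, with coefficients reduced modulo $q$, is a sum of at most $q(d+1)^D$ conjunctions of length at most $D$. They compute a ladder, so $d\le\lambda_\psi(O(D\ln d))$. □

For $q=6$, the known bounds on $\deg_q(d)$ are $O(\sqrt d)$ [16] and $\Omega(\log d)$ [17]. So deciding whether this one scheme has a polylogarithmic depth ratio is equivalent to a long-standing problem in circuit complexity.

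## 6. Supermodular Uncertainty Measures

### 6.1. The Number of Applicable Rules

The next statement supplies a measure for another solution map from [1]. It also shows that tame schemes need not have measures of polynomial value.

**Proposition 10.** *The task of counting the applicable rules has a supermodular measure with $\gamma(\varnothing)\le(nk)^{1+4\log_2|S|}$. For $k=2$, there are arbitrarily large DRSs for which every covering measure for this task has $\ln\gamma(\varnothing)=\Omega(\ln^2L(S))$.*

*Proof.* Let $g$ be a linear combination of $m$ indicators of conjunctions. By induction on $m$, we construct a nonincreasing function $Z_g$ with values in $\mathbb N_0$ that satisfies (2) and vanishes exactly when $g\equiv0$ on $E(\alpha)$. For $m=0$, take $Z_g=0$.

Let $g_{ib}$ be obtained from $g$ by substituting $f_i=b$. For $b<b'$, each conjunction disappears from at least one of $g_{ib}$, $g_{ib'}$ and $g_{ib}-g_{ib'}$. So one of these functions, denoted $g_{ibb'}$, has at most $2m/3$ terms. Put

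$$A(\alpha)=\sum_{f_i\text{ free}}\ \sum_{b<b'}Z_{g_{ibb'}}(\alpha).$$

This function is nonincreasing, satisfies (2), and vanishes if $g\equiv0$ on $E(\alpha)$. If $A(\alpha)>0$, put $Z_g(\alpha)=n(A(\alpha)-1)+u(\alpha)$. If $A(\alpha)=0$, put $Z_g(\alpha)=0$ when $g\equiv0$ on $E(\alpha)$, and $Z_g(\alpha)=1$ otherwise.

Only (2) needs checking. Let $A_0,A_1,A_2,A_{12}$ be the values of $A$ at $\alpha$, $\alpha+e$, $\alpha+e'$ and $\alpha+e+e'$.

- If $A_{12}>0$, then (2) is inherited from $A$.
- If $A_{12}=0<A_1,A_2$, it follows from $A_0\ge A_1+A_2$ and $u(\alpha)\le n$.
- If $A_1=0<A_2$, then adding $e'$ lowers $Z_g$ by at least 1 at $\alpha$ and by at most 1 at $\alpha+e$. The case $A_2=0<A_1$ is symmetric.
- If $A_1=A_2=0<A_0$, then $Z_g(\alpha)\ge u(\alpha)\ge2$.
- If $A_0=0$, then for each free $f_i$, all the functions $g_{ib}$ that do not vanish on $E(\alpha)$ coincide there. So if $g$ is nonzero somewhere on each of $E(\alpha+e)$ and $E(\alpha+e')$, it is nonzero somewhere on their intersection.

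Since $Z_g(\varnothing)\le\max\{1,nA(\varnothing)\}$, induction gives $Z_g(\varnothing)\le(nk)^{2\log_{3/2}m}$ for $m\ge1$. The required measure is the sum of $Z_{\varphi_{ib}-\varphi_{i0}}(\alpha)$ over free $f_i$ and $b\ge1$.

For the lower bound, let $w=2^d$, and let $T_1,\dots,T_d$ be the indicators of the rules of $S_{d,w}$. Expand $\prod_j(1-T_j)$ and drop the constant term. Replace each negative term $-T$ by $1-T$, which is a sum of at most $dw$ conjunctions. With distinct decisions, these conjunctions form a DRS of total length $2^{O(d)}$. Its counting task has the same closed systems as the task in (3), so $\gamma(\varnothing)\ge2^{d^2}$. □

### 6.2. A Tame Scheme without Small Supermodular Measures

Let $n$ be a large power of two, and identify $E_2$ with $\{-1,1\}$. Let $H$ be an orthogonal $\frac n2\times\frac n2$ matrix with entries $\pm\sqrt{2/n}$. For $y$ with halves $y',y''$, put $Q(y)=\langle y',Hy''\rangle$. The function $Q$ is $\sqrt n$-Lipschitz on $[-1,1]^n$ in the Euclidean norm.

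For $0\le s\le1$, let $X$ be a centered Gaussian vector with covariance

$$\Sigma_s=\begin{pmatrix}\mathrm{Id}&sH\\sH^T&\mathrm{Id}\end{pmatrix}.$$

Given $X$, choose independent signs $y_i$ with means $\frac12\sin X_i$. Let $\nu_s$ be the distribution of $y$. In particular, $\nu_0$ is uniform.

We use Hoeffding's inequality and two standard facts [18]. First, a $K$-Lipschitz function of a standard Gaussian vector deviates from its mean by at least $\tau$ with probability at most $2\exp(-\Omega(\tau^2/K^2))$. Second, if $\Phi$ is smooth with bounded derivatives, then

$$\frac d{ds}\mathbb E\Phi(X)=\frac12\sum_{i,j}\frac{d(\Sigma_s)_{ij}}{ds}\,\mathbb E\,\partial_i\partial_j\Phi(X).$$

**Lemma 11.** (i) *The probabilities $\nu_1(Q<n/25)$ and $\nu_0(Q>n/50)$ are $\exp(-\Omega(n))$.*

(ii) *Let $h$ and $b_{ij}\ge0$, $i<j$, be functions on $\{-1,1\}^n$. Suppose that $h-b_{ij}$ is a sum of functions, each independent of $y_i$ or of $y_j$. Then*

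$$\Big|\frac d{ds}\mathbb E_{\nu_s}h\Big|\le\sqrt{2/n}\,\sum_{i<j}\mathbb E_{\nu_s}b_{ij}.$$

*Proof.* (i) Given $X$, apply Hoeffding's inequality first to $y''$ and then to $y'$. Except with probability $\exp(-\Omega(n))$, the value $Q(y)$ is within $n/1000$ of $Q(\frac12\sin X)$. By Gaussian concentration, the latter is within $n/1000$ of its mean, with a similar exception. This mean is 0 for $s=0$. For $s=1$, it is $\frac14\exp(-1)\sum H_{ij}\sinh H_{ij}>n/22$.

(ii) Put $\Phi(X)=\mathbb E[h(y)\mid X]$. Replacing $h$ by $b_{ij}$ does not change the mixed derivative, so

$$\partial_i\partial_j\Phi=\frac{\cos X_i\cos X_j}{16}\,\mathbb E\Big[\sum_{y_i,y_j=\pm1}y_iy_jb_{ij}(y)\,\Big|\,X\Big].$$

Given $X$, each value of $(y_i,y_j)$ has probability at least $1/16$. Hence $|\partial_i\partial_j\Phi|\le\mathbb E[b_{ij}\mid X]$, and the interpolation formula gives the claim. □

**Theorem 12.** *There are a tame voting scheme and binary DRSs $S_n$ with $L(S_n)=2n$, defined for all large powers of two $n$, such that every supermodular measure for the corresponding task has $\ln\gamma(\varnothing)=\Omega(n^{1/10})$.*

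*Proof.* (a) *The scheme.* Put $t=\lfloor n^{9/10}\rfloor$. For each set $I$ of coordinates with $1\le|I|\le t$, choose an independent uniform sign vector $\sigma_I$. Products of sign vectors are coordinatewise. Call $y$ an *$I$-point* if $Q(\sigma_Iy)\ge n/25$ and $Q(\sigma_Jy)\le n/50$ for all $J\ne I$.

There are $\exp(o(n))$ sets $I$, and $\sigma_J\sigma_Iy$ is uniform for $J\ne I$. By Lemma 11(i) and averaging, we can fix the vectors so that

$$\Pr_{y\sim\nu_1}[\sigma_Iy\text{ is not an }I\text{-point}]\le\exp(-\Omega(n))\quad\text{for every }I.\tag{4}$$

A face of the cube is *special* if its set of free coordinates is some $I$ and it contains an $I$-point. By the Lipschitz bound, an $I$-point and a $J$-point with $I\ne J$ differ in at least $n/10^4$ coordinates. So special faces with different free sets are at Hamming distance at least $cn$, for an absolute constant $c>0$. In particular, distinct special faces are disjoint.

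Let $S_n$ consist of the $2n$ rules $(f_i=b)\to\langle n,i,b\rangle$, where different triples denote different decisions. The votes cast for $y$ form the *code* of $y$. The scheme $\psi$ sends the code of a point of a special face to that face, and every other multiset to itself.

(b) *Tameness.* Let a forest of depth $\delta$ compute a ladder. We repeatedly apply Lemma 2 to numbers of votes, and discard levels by setting their variables to 0.

Consider the levels whose solution is not a special face. On each of them, the multiset of votes is constant and differs from that at 0. Lemma 2, applied to these levels alone, shows that there are at most $\delta$ of them. Discard them.

The total number of votes is now constant on each level. After discarding the first $\delta$ levels, it equals the same number $n$ everywhere. Suppose that at least $2\delta+1$ levels remain. On every level, the decisions $\langle n,i,\pm1\rangle$ together receive one vote, so the same is true at 0. Thus the votes always form the code of a point $y(v)$, whose coordinates have degree at most $\delta$. The indicator of $y(v)=y(0)$ has degree at most $n\delta$ and vanishes on every level. So at most $n\delta$ levels remain.

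To bound $n$, keep exactly $2\delta+1$ levels, and let $J$ be the union of the free sets of their faces. By Lemma 2, the last $\delta+1$ faces agree with $y(0)$ outside $J$. If $(2\delta+1)t<cn$, these faces must have the same free set $I$. Applying Lemma 2 to these $\delta+1$ levels alone, we find that the last face agrees with $y(0)$ outside $I$. It therefore contains $y(0)$, which is impossible in a ladder.

Hence $(2\delta+1)t\ge cn$, so $n=O(\delta^{10})$. It follows that $\lambda_\psi(\delta)=O(\delta^{11})$.

(c) *A differential inequality.* Let $\gamma$ be a supermodular measure for $S_n$, and put $\Gamma=\gamma(\varnothing)$. Write $\gamma(U,y)$ for its value on the system that fixes the coordinates outside $U$ as in $y$. Let $G(j)$ be the mean of $\gamma(U,y)$ over all $y$ and all $U$ of size $j$. Each point lies on at most $t$ edges where $\varphi$ is constant, so $G(1)\ge1/2$.

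Fix $1\le m\le t$ and put

$$g_s(p)=\mathbb E\,\gamma(I\cup P,\sigma_Iy).$$

Here $I$ is a uniform $m$-element set, $P$ is a uniform $p$-element subset of its complement, and $y\sim\nu_s$ is independent of both. Then $g_0(p)=G(m+p)$. By (4), $g_1(0)\le\exp(-\Omega(n))\Gamma$.

For $U=I\cup P$ and distinct $i,j\notin U$, condition (2) says that

$$b_{ij}=\gamma(U\cup\{i,j\})-\gamma(U\cup\{i\})-\gamma(U\cup\{j\})+\gamma(U)\ge0,$$

where all terms are taken at $\sigma_Iy$. The mean of $b_{ij}$ over $I,P,y,i,j$ is $g_s(p+2)-2g_s(p+1)+g_s(p)$. Thus $g_s$ is convex, and it is also nondecreasing. The extension $g_s(-p)=g_s(p)$ is therefore convex.

Each of the first three terms of $b_{ij}$ is independent of $y_i$ or of $y_j$. Apply Lemma 11(ii) to the last term, taking $b_{ij}=0$ for pairs meeting $U$, and average over $I,P$. With $\kappa=n^{3/2}$ and $0\le p\le n-m-2$, we get

$$|\partial_sg_s(p)|\le\kappa\big(g_s(p+2)-2g_s(p+1)+g_s(p)\big).$$

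By convexity and symmetry, for $|p|\le n-m-2$ this gives

$$|\partial_sg_s(p)|\le\kappa\big(g_s(p+2)-2g_s(p)+g_s(p-2)\big).\tag{5}$$

(d) *Doubling.* Put $\Delta=2\lceil n^{4/5}\rceil$. Let $Y_s$, $0\le s\le1$, be a continuous-time random walk that starts at 0 or at $2\Delta$ and makes each of the jumps $\pm2$ at rate $\kappa$. Stop it when $|Y_s-Y_0|=\Delta$. By (5), both $g_s(Y_s)$ and $g_{1-s}(Y_s)$ are submartingales up to this stopping time.

Apply the maximal inequality to the martingale $\exp\big(\theta(Y_s-Y_0)-2\kappa s(\cosh2\theta-1)\big)$ with $\theta=\pm\Delta/(16\kappa)$. It shows that the walk is stopped with probability at most $2\exp(-\Delta^2/(32\kappa))$. So, for some $\eta=\exp(-\Omega(n^{1/10}))$ independent of $m$,

$$g_0(0)\le g_1(\Delta)+\eta\Gamma,\qquad g_1(2\Delta)\le g_0(3\Delta)+\eta\Gamma,\qquad g_1(0)\le\eta\Gamma.$$

By convexity, $2g_1(\Delta)\le g_1(0)+g_1(2\Delta)$. Combining these inequalities, we obtain

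$$G(m)\le\tfrac12G(m+3\Delta)+2\eta\Gamma\qquad(1\le m\le t).$$

Starting from $m=1$, we can iterate this $\lfloor t/(3\Delta)\rfloor=\Omega(n^{1/10})$ times. Therefore

$$\tfrac12\le G(1)\le\big(2^{-\Omega(n^{1/10})}+4\eta\big)\Gamma,$$

which proves the theorem. □

This obstruction cannot be seen on any single input. For a tame scheme and a fixed tuple $z$, the number of listed sensitive sets from Lemma 7 that are not yet met satisfies (2) on the systems true for $z$, and its value is quasi-polynomial. The lower bound arises because one measure must serve all tuples.

## 7. Conclusion

For voting schemes, in the worst case over DRSs, a polylogarithmic ratio of deterministic to nondeterministic depth is always explained by a covering measure of quasi-polynomial value. Long ladders computed by small forests of shallow trees are the only obstruction. Supermodular measures suffice for counting the applicable rules, but not for every tame scheme. It remains open whether small covering measures can always be evaluated in quasi-polynomial time for tame schemes, and whether Theorem 12 holds for a scheme with only two solutions.
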